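# Where Loss Matching Converges: Minimax Limits and a Sharp Threshold Schedule in Prioritized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Prioritized Federated Learning, a server minimizes the loss of a set of priority clients and may also use updates from free clients. The FedALIGN algorithm admits a free client in round $t$ when its loss is within $\epsilon_t$ of the priority loss. Its guarantee contains a bias term, which is meant to be removed by lowering $\epsilon_t$. We ask where the algorithm converges when $\epsilon_t\to0$. For smooth, strongly convex losses, we prove that it converges almost surely to the minimax model of the priority group and some, possibly empty, coalition of free clients. For light-tailed gradient noise of full support, the limit is the priority optimum whenever $\epsilon_t=o(\log t/t)$. This order is sharp. Under slower schedules such as $1/\sqrt t$, free clients can hold the model at a suboptimal point forever. For one free client and Gaussian noise, we find the exact critical constant in front of $\log t/t$.

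## 1 Introduction

Federated Learning (FL) trains one model on data that remain with many clients. In its standard algorithm, FedAvg [1], clients take $E$ steps of stochastic gradient descent (SGD) and a server averages the results. For smooth, strongly convex losses, the error after $T$ rounds is $O(1/T)$ [2].

**Prioritized FL and Loss Matching.** Ravi and Shomorony [3] introduced a setting in which only a set $\mathcal P$ of priority clients defines the objective,
$$F(w)=\sum_{k\in\mathcal P}p_kF_k(w).$$
The other clients are *free*. Their algorithm, FedALIGN, includes free client $k$ in round $t$ if $|F_k(w_t)-F(w_t)|<\epsilon_t$. Their guarantee has the form
$$\mathbb E[F(w_T)]-F^*\le O(1/T)+\rho_T,\tag{1}$$
where $\rho_T$ averages the misalignment of the admitted clients. They propose to eliminate $\rho_T$ by lowering $\epsilon_t$ gradually.

**Does a Vanishing Threshold Remove the Bias?** The bound (1) does not settle this, because admission depends on the trajectory. An admitted client moves the model, and may keep it where that client continues to pass the test. We address two questions. Which models can FedALIGN converge to when $\epsilon_t\to0$? How fast must $\epsilon_t$ fall for the limit to be the minimizer $w^*$ of $F$?

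**Our Contributions.** For a set $S$ of free clients, let
$$M_S(w):=\max\{F(w),\ F_k(w):k\in S\},\qquad w_S:=\arg\min_w M_S(w).$$
In particular $w_\emptyset=w^*$. We prove the following.

1. For every schedule $\epsilon_t\to0$, FedALIGN converges almost surely to some $w_S$ (Theorem 1).
2. If $\epsilon_t=o(\log t/t)$ and the noise has light tails and full support, the limit is $w^*$ and no bias remains (Theorem 2). This holds for any number of free clients, with no similarity or general-position assumption.
3. Above a constant multiple of $\log t/t$, each coalition that meets an explicit stability condition captures the model with positive probability (Theorem 3). For one free client and Gaussian noise, we find the constant exactly (Theorem 4).

We also show that randomly perturbing the broadcast model makes every vanishing schedule safe (Proposition 5).

**Prioritization and Fairness.** The model $w_S$ solves the agnostic FL problem of Mohri, Sivek and Suresh [4] for the priority group and the members of $S$. A rule designed to favor one group can therefore end up giving the worst-off free client in $S$ the same standing as that whole group.

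## 2 Problem Setting and Related Works

There are $N$ clients with losses $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k>0$, where $\sum_{k\in\mathcal P}p_k=1$. There are $n$ free clients. We write $h_k:=F_k-F$ for the loss gap of a free client, and $p(S):=\sum_{k\in S}p_k$. The index $t$ counts communication rounds.

**Learning for a Target Client.** MeritFed [5] chooses aggregation weights by approximately minimizing the target loss after the step. SP-CACW [6] chooses them from estimated gradient biases. Both need the candidates' gradients, and their guarantees do not cover admission by loss values. To our knowledge, (1) is the only previous guarantee for loss matching.

**Loss-Dependent Participation.** Cho, Wang and Joshi [7] bound the error of loss-biased selection up to a non-vanishing term. Han et al. [8] show that clients who leave permanently once their loss is low can harm FedAvg. Here clients enter and leave repeatedly, and we identify the limit itself.

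**Discontinuous Dynamics and Traps.** Stochastic approximation with discontinuous drift is usually studied through a limiting differential inclusion or sliding motion [9, 10]. The natural inclusion for FedALIGN is the same for all vanishing schedules, so it cannot distinguish them. Trap-avoidance theorems [11, 12] concern a fixed vector field or objective, whereas our traps shrink with time. The closest mechanism we know is due to Jeffrey and Simpson [13], who show that noise can undo sticking inside a thin switching layer. Our threshold is analogous to Hajek's critical cooling schedule [14], with $\epsilon_t$ as barrier height and the step size as temperature.

**Techniques.** We use Hajek's drift argument [15], and we use Moreau envelopes as potentials, following Davis and Drusvyatskiy [16]. Our main tool, Lemma A.3, combines the envelopes of all the $M_S$ at geometrically separated scales. Taking an extremum over subsets with graded offsets is an idea borrowed from Graf's work on many-body scattering [17].

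## 3 FedALIGN and Its Limits

### 3.1 FedALIGN

Fix an initial model and deterministic thresholds $\epsilon_t\ge0$. In round $t$, the admitted free clients are
$$A_t:=\{k\notin\mathcal P:|h_k(w_t)|<\epsilon_t\}.$$
Client $k$ starts from $w^k_{t,0}=w_t$ and computes
$$w^k_{t,j+1}=w^k_{t,j}-\eta_{tE+j}\big(\nabla F_k(w^k_{t,j})+\zeta^k_{t,j}\big),\qquad 0\le j<E,$$
where $\zeta^k_{t,j}$ is the gradient noise. As in [3], $\eta_i=2/(\mu(i+\gamma))$ with $\gamma=\max\{8L/\mu,E\}$, and $L,\mu$ are defined below. The server sets
$$w_{t+1}=\sum_k\pi_{k,t}w^k_{t,E},\qquad \pi_{k,t}:=\frac{p_k\mathbf 1\{k\in\mathcal P\cup A_t\}}{1+p(A_t)}.$$

### 3.2 Convergence Analysis

The first two assumptions come from [3]. We do not need its bounded-gradient assumption.

**Assumption 1** (Smoothness and strong convexity). Every $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2** (Unbiased noise). When client $k$ queries $w$, its noise $\zeta$ is drawn afresh from a law $P_{k,w}$ with mean zero and $\mathbb E\|\zeta\|^2\le\sigma^2$.

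**Assumption 3** (Light tails and full support). For some $b_0>0$, $\mathbb Ee^{b_0\|\zeta\|^2}$ is bounded uniformly in $k$ and $w$. For some priority client $k_0$, $\inf_wP_{k_0,w}(O)>0$ for every nonempty open set $O$.

Call a set $S$ of free clients *balanced* if $h_k(w_S)=0$ for all $k\in S$ and
$$\nabla F(w_S)+\sum_{k\in S}u_k\nabla F_k(w_S)=0\quad\text{for some }u_k\in(0,p_k].$$
The empty set is balanced.

**Theorem 1** (Minimax limits). *Under Assumptions 1 and 2, if $\epsilon_t\to0$, then almost surely $w_t\to w_S$ for some random balanced set $S$.*

If $F_k(w^*)\le F^*$ for every free client, then every $w_S$ equals $w^*$, and any vanishing schedule works. In general the schedule matters through
$$\underline c:=\liminf_{t\to\infty}\frac{t\epsilon_t}{\log t},\qquad \overline c:=\limsup_{t\to\infty}\frac{t\epsilon_t}{\log t}.$$

**Theorem 2** (Fast schedules). *Under Assumptions 1–3, there is $c_0>0$, depending on the instance but not on the schedule, with the following property. If $\overline c<c_0$, then $w_t\to w^*$ almost surely, and*
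$$F(w_T)-F^*=O_{\mathbb P}\Big(\frac1T+\frac1{T^2}\sum_{t\le T}t\epsilon_t\Big).$$

Thus $\epsilon_t=O(1/t)$ gives the $1/T$ rate in probability, with no analogue of $\rho_T$.

For the converse, call a schedule *gradual* if $\epsilon_t\to0$ and $|\epsilon_{t+1}-\epsilon_t|=o(1/t)$. Examples are $1/\log t$, $c\log t/t$ and every negative power of $t$. Call a nonempty set $S$ *stable* if:

- the free clients with $h_k(w_S)=0$ are exactly those in $S$;
- the vectors $a_k:=\nabla h_k(w_S)$, $k\in S$, are linearly independent;
- $\nabla F(w_S)=-\sum_{k\in S}\lambda_ka_k$, where $0<\lambda_k<p_k/(1+p(S))$.

These conditions imply $\nabla F(w_S)\neq0$, so $w_S\ne w^*$.

**Theorem 3** (Slow schedules). *Under Assumptions 1–3, for each stable $S$ there is $c_1<\infty$ such that $\mathbb P(w_t\to w_S)>0$ for every gradual schedule with $\underline c>c_1$.*

**Theorem 4** (Critical constant). *Suppose Assumption 1 holds, there is one free client $f$, and $\{f\}$ is stable. Let the noise of client $k$ be $\mathcal N(0,\Sigma_k)$ with $\Sigma_k\succ0$. Write $a=a_f$, $\lambda=\lambda_f$, $q=p_f/(1+p_f)$, and*
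$$\nu^2:=\frac{\sum_{k=1}^Np_k^2\,a^\top\Sigma_ka}{E(1+p_f)^2},\qquad c_*:=\frac{\nu^2}{2\mu(q-\lambda)\|a\|^2}.$$
*For a gradual schedule, $w_t\to w^*$ almost surely if $\overline c<c_*$, and $\mathbb P(w_t\to w_{\{f\}})>0$ if $\underline c>c_*$.*

The proofs are in the appendix. We now interpret the conditions.

**Stable coalitions.** The number $\lambda_k$ is the weight of client $k$ in the minimax problem for $S$. Stability asks that FedAvg on $\mathcal P\cup S$ give each member more than this weight. When admitted, the client pulls its loss below the admission band. Once it is excluded, the remaining updates push its loss back in. This happens however narrow the band is.

**The order $\log t/t$.** Informally, the noise must carry the model across a band of width $2\epsilon_t$ against the drift, in steps of order $1/t$. The chance per round is about $\exp(-t\epsilon_t/c_*)$, and the threshold is where these chances become summable.

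**Sharpness.** Scaling the noise down makes $c_*$ arbitrarily small. Consider gradual schedules with $\underline c=\overline c\in[0,\infty]$. By Theorems 2 and 4, *FedALIGN converges almost surely to $w^*$ on every instance satisfying Assumptions 1–3 if and only if $\epsilon_t=o(\log t/t)$.*

### 3.3 A Perturbed Broadcast

Suppose the server sends free client $k$ the model $w_t+\sqrt{\epsilon_t}\,z_{k,t}$, with independent standard Gaussian vectors $z_{k,t}$. The client is tested at that point and starts its local steps there. The server adds the $\pi_{k,t}$-weighted average of the clients' displacements to $w_t$. This costs one evaluation of $F$ per free client. It still admits every client with $\sup_w|h_k(w)|<\epsilon_t$.

**Proposition 5** (Perturbed broadcast). *Under Assumptions 1 and 2, for any $\epsilon_t\in(0,1]$, this variant satisfies*
$$\mathbb E[F(w_T)]-F^*=O\Big(\frac1T+\frac1{T^2}\sum_{t\le T}t\epsilon_t\Big).$$

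The idea is that Gaussian smoothing removes shallow local minima, as in Jin et al. [18].

## 4 A Worked Example

Consider mean estimation with loss $\frac12\|w-x\|^2$ and one fresh sample per step. One priority client has data $\mathcal N(0,\sigma_0^2I)$. One free client has data $\mathcal N(x_f,\sigma_0^2I)$, with $x_f\ne0$, and weight $p>1$. Then $w^*=0$, $w_{\{f\}}=x_f/2$, $a=-x_f$ and $\lambda=1/2$. The free client is stable, and
$$c_*=\frac{\sigma_0^2}{E}\cdot\frac{p^2+1}{p^2-1}.$$
With $\epsilon_t=1/t$, FedALIGN learns the priority mean almost surely. With $\epsilon_t=1/\sqrt t$, it converges to the midpoint of the two means with positive probability. The resulting excess loss, $\|x_f\|^2/8$, can be arbitrarily large. More local steps lower $c_*$, so they require a smaller threshold.

Failure need not be rare. Suppose the run starts in round $T$ at a fixed point closer to $x_f$ than to $0$. For every gradual schedule with $\underline c>c_*$, the probability of converging to the midpoint tends to one as $T\to\infty$ (Appendix C.3).

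## 5 Concluding Remarks

A vanishing threshold makes FedALIGN converge to a minimax model. Whether that model is the priority optimum depends on how the threshold compares with $\log t/t$.

Our results assume exact loss values and full participation, as does the main theorem of [3]. They are asymptotic, and they do not quantify any speed-up from aligned clients. Theorems 2–4 do not cover bounded gradient noise, although Theorem 1 and Proposition 5 do. Our lower bound on $c_0$ is exponentially small in $n$. The exact constant for several free clients, and the behavior at $c_*$ itself, remain open.

## Appendix A: Proof of Theorem 1

### A.1 Notation and preliminaries

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. Constants $C$ may depend on the instance and on the fixed set or function under discussion, but not on the schedule. The meaning of "large $t$" may depend on the schedule. Balls are closed. We use Ville's inequality: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.

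Let $\mathcal W$ be the finite set of all the $w_S$. We may suppose that excluded clients also run their local steps, which are then discarded. Define
$$\alpha_t:=\frac2{\mu t},\qquad \bar g_t:=\sum_k\pi_{k,t}\nabla F_k(w_t),\qquad \xi_t:=\frac1E\sum_{k,j}\pi_{k,t}\zeta^k_{t,j},$$
$$U_t:=1+\sum_{k,j}\|\zeta^k_{t,j}\|,\qquad R_t:=U_t+\|w_t-w^*\|.$$
Then $\mathbb E_t\xi_t=0$ and $\mathbb E_tU_t^2\le C$. On a bounded set, $R_t\le CU_t$. The vector $\bar g_t$ is a convex combination of $\nabla F(w_t)$ and the $\nabla F_k(w_t)$ with $k\in A_t$.

**Lemma A.1** (One round). *For $t\ge1$,*
$$w_{t+1}-w_t=-\alpha_t(\bar g_t+\xi_t)+O(R_t/t^2).\tag{2}$$
*For every fixed function $\phi$ with Lipschitz gradient,*
$$\phi(w_{t+1})-\phi(w_t)=-\alpha_t\langle\nabla\phi(w_t),\bar g_t+\xi_t\rangle+O(R_t^2/t^2).\tag{3}$$

*Proof.* Gradients grow at most linearly, so induction on $j$ gives $\|w^k_{t,j}-w_t\|\le CR_t/t$. Also $\eta_{tE+j}=\alpha_t/E+O(t^{-2})$. Replacing each local gradient by $\nabla F_k(w_t)$ and each step size by $\alpha_t/E$ gives (2). A Taylor expansion gives (3). ∎

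**Lemma A.2** (Boundedness). *Almost surely, $\sup_t\|w_t\|<\infty$.*

*Proof.* Let $\phi$ be the squared distance to the ball about $w^*$ of radius $\max_k\|\nabla F_k(w^*)\|/\mu$. Strong convexity gives $\langle\nabla\phi,\nabla F_k\rangle\ge0$ everywhere. By (3),
$$\mathbb E_t[1+\phi(w_{t+1})]\le(1+C/t^2)(1+\phi(w_t)).$$
So $(1+\phi(w_t))\prod_{i\ge t}(1+C/i^2)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

### A.2 One-round descent

An admitted gradient need not be a descent direction for $F$. The next lemma gives a function close to $F$ for which every admitted gradient is a descent direction, away from $\mathcal W$.

**Lemma A.3** (A common potential). *Let $B$ be a ball and $r>0$. Let $G\geq1$ bound all the $\|\nabla F_k\|$ on $B$, and put $\delta:=\mu^2r^2/16$. There is a constant $D$ such that, for every sufficiently small $\varepsilon\in(0,1]$, there is a continuous $\Phi:\mathbb R^d\to\mathbb R$ with the following property. For each $w\in B$ one can choose, measurably, a set $S(w)$ of free clients and a vector $v(w)$ such that:*

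*(a) $F(w)-D\varepsilon\le\Phi(w)\le F(w)$, and $\Phi(w)\ge F(w_{S(w)})-D\varepsilon$.*

*(b) $\|v(w)\|\le G$, and for all $w'\in\mathbb R^d$,*
$$\Phi(w')\le\Phi(w)+\langle v(w),w'-w\rangle+\|w'-w\|^2/(2\varepsilon).$$

*(c) If $\|w-w_{S(w)}\|\ge r$, then $\langle\nabla F(w),v(w)\rangle\ge\delta$, and $\langle\nabla F_k(w),v(w)\rangle\ge\delta$ for every free $k$ with $|h_k(w)|\le\varepsilon$.*

The proof is in Section A.3. Suppose $w_t\in B$, $\epsilon_t\le\varepsilon$ and $\|w_t-w_{S(w_t)}\|\ge r$. Then (2), (b) and (c) give
$$\Phi(w_{t+1})-\Phi(w_t)\le-\delta\alpha_t-\alpha_t\langle v(w_t),\xi_t\rangle+\frac{CU_t^2}{\varepsilon t^2},\tag{4}$$
with $C$ independent of $\varepsilon$.

We now prove Theorem 1. By Lemma A.2, it suffices to work on the event that all iterates lie in a fixed ball $B$. Almost surely, for all rational $r$ and all small rational $\varepsilon$, the series
$$\sum_t\alpha_t\xi_t,\qquad \sum_t\alpha_t\langle v(w_t),\xi_t\rangle\mathbf 1\{w_t\in B\},\qquad \sum_tU_t^2/t^2$$
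converge. Indeed, the first two are $L^2$-bounded martingales and the third has finite mean.

Put $\alpha_{s,t}:=\sum_{i=s}^{t-1}\alpha_i$. Below, $o(1)$ refers to $s\to\infty$, uniformly in $t\ge s$. By (2),
$$\|w_t-w_s\|\le G\alpha_{s,t}+o(1).\tag{5}$$
If $w_s,\dots,w_{t-1}$ are all at distance at least $r$ from $\mathcal W$, then
$$F(w_t)\le F(w_s)-\delta\alpha_{s,t}+o(1).\tag{6}$$
To see this, sum (4) and use (a). This gives (6) with an extra term $D\varepsilon$, and $\varepsilon$ is arbitrarily small.

**The loss converges.** Otherwise, there is an interval $[y,y']$ with $y<y'$, strictly between $\liminf F(w_t)$ and $\limsup F(w_t)$, that avoids the finite set $F(\mathcal W)$. The compact set $\{y\le F\le y'\}$ is at positive distance from $\mathcal W$. The loss crosses the interval upward infinitely often, and its increments vanish by (5). This contradicts (6).

**The model converges.** Suppose $\operatorname{dist}(w_s,\mathcal W)\ge2r$ for infinitely many $s$. Let $t$ be the first index with $\alpha_{s,t}\ge r/(2G)$. For large such $s$, (5) shows that (6) applies. Then $F$ falls by at least $\delta r/(2G)-o(1)$, contradicting its convergence. Hence $\operatorname{dist}(w_t,\mathcal W)\to0$. Since $\mathcal W$ is finite and the increments vanish, $w_t$ has a limit $\bar w$.

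**The limit is balanced.** By (2), $\sum_t\alpha_t\bar g_t$ converges. Put $\omega_t:=\alpha_t/(1+p(A_t))$, so that $\sum_t\omega_t=\infty$ and
$$\alpha_t\bar g_t=\omega_t\Big(\nabla F(w_t)+\sum_{k\in A_t}p_k\nabla F_k(w_t)\Big).$$
Sum over $t\le T$, divide by $\sum_{t\le T}\omega_t$, and pass to a subsequential limit. We obtain
$$\nabla F(\bar w)+\sum_{k\notin\mathcal P}u_k\nabla F_k(\bar w)=0,\qquad u_k\in[0,p_k].$$
Let $S:=\{k:u_k>0\}$. Each $k\in S$ is admitted infinitely often, so $h_k(\bar w)=0$. Therefore $0\in\partial M_S(\bar w)$. Thus $\bar w=w_S$ and $S$ is balanced. ∎

### A.3 Proof of Lemma A.3

For $\rho>0$, consider the Moreau envelope
$$M_S^\rho(w):=\min_z\Big\{M_S(z)+\frac{\|w-z\|^2}{2\rho}\Big\}.$$
Its gradient is $1/\rho$-Lipschitz. It equals $v=(w-z)/\rho\in\partial M_S(z)$, where $z$ is the minimizer.

For $w\in B$, convexity gives $M_S(z)\ge M_S(w)-G\|w-z\|$ and $M_S(w)\ge M_S(z)+\rho\|v\|^2$. Hence
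$$\|v\|\le G,\qquad M_S(w)-G^2\rho/2\le M_S^\rho(w)\le M_S(w).\tag{7}$$
Strong convexity gives $\|v\|\ge\mu\|z-w_S\|\ge\mu\|w-w_S\|-\mu\rho\|v\|$. So, for $\rho\le1/\mu$,
$$\|v\|\ge\tfrac\mu2\|w-w_S\|.\tag{8}$$

Set
$$K:=\max\{1,2/\delta\},\quad \Lambda:=2+KG^2,\quad D:=\Lambda^{n+1},\quad \beta_j:=\varepsilon\Lambda^j,\quad \rho_j:=K\beta_j.$$
Then $\beta_{j+1}-\beta_j\ge\varepsilon+G^2\rho_j$. Take $\varepsilon$ small enough that $\rho_n\le1/\mu$, and define
$$\Phi(w):=\min_S\big\{M_S^{\rho_{|S|}}(w)-\beta_{|S|}\big\}.$$
Let $S=S(w)$ be the first minimizing set in a fixed order, and let $j=|S|$. Let $z$ and $v=v(w)$ be the minimizer and gradient for $M_S^{\rho_j}$ at $w$.

**Parts (a) and (b).** The empty set gives $\Phi\le F$. By (7) and $M_S\ge F$, we have $\Phi(w)\ge F(w)-\beta_{j+1}$. Also $\Phi(w)\ge\min M_S-\beta_j\ge F(w_S)-\beta_j$. This proves (a). Part (b) follows from (7), smoothness of the envelope, and $\rho_j\ge\varepsilon$.

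**The set $S$ contains every matching client.** Suppose $|h_k(w)|\le\varepsilon$ and $k\notin S$. By (7),
$$M_{S\cup\{k\}}^{\rho_{j+1}}(w)\le M_S(w)+\varepsilon\le M_S^{\rho_j}(w)+G^2\rho_j/2+\varepsilon<M_S^{\rho_j}(w)+\beta_{j+1}-\beta_j.$$
This contradicts the choice of $S$.

**Part (c).** Let $\phi$ be $F$, or any $F_k$ with $k$ free and $|h_k(w)|\le\varepsilon$. We have just shown that $\phi\le M_S$ everywhere. By convexity,
$$\rho_j\langle\nabla\phi(w),v\rangle\ge\phi(w)-\phi(z)\ge F(w)-\varepsilon-M_S(z).$$
Moreover, $F(w)\ge\Phi(w)=M_S(z)+\rho_j\|v\|^2/2-\beta_j$. Combining these with (8),
$$\langle\nabla\phi(w),v\rangle\ge\frac{\|v\|^2}2-\frac{\varepsilon+\beta_j}{\rho_j}\ge2\delta-\frac2K\ge\delta.\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Drift estimates

By Assumption 3 and successive conditioning, $\mathbb E_te^{b'U_t^2}\le C$ for some $b'>0$. Hence, if $|\Xi|\le C_0U_t^2$, then for all sufficiently small $\theta>0$,
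$$\mathbb E_te^{\theta\Xi}\le1+\theta\,\mathbb E_t\Xi+C\theta^2.\tag{9}$$
Here $C$ and the range of $\theta$ depend on $C_0$.

**Lemma B.1** (Two drift bounds). *Let $\tau\ge s$ be a stopping time, and let $V_t$ and $Z_t$ be adapted.*

*(a) Suppose that for $s\le t<\tau$ we have $t(V_{t+1}-V_t)\le\Xi_t$, where $|\Xi_t|\le C_0U_t^2$ and $\mathbb E_t\Xi_t\le-m<0$. There is $\theta=\theta(C_0,m)>0$ such that, for each $z>0$, with $\mathbb P_s$-probability at least $1-e^{-\theta sz}$,*
$$V_t<V_s+z-\frac m2\sum_{i=s}^{t-1}\frac1i\qquad\text{for all finite }t\in[s,\tau].$$

*(b) Let $\theta>0$. Suppose that for $s\le t<\tau$, the quantity $\mathbb E_te^{\theta(Z_{t+1}-Z_t)}$ is at most $C_0$, and is at most $\varrho<1$ when $Z_t>b$. If $Z_s\le b$, then*
$$\mathbb P_s(\tau\ge t,\ Z_t\ge z)\le C'e^{-\theta z}\qquad(t\ge s),$$
*with $C'$ independent of $s,t,z$.*

*Proof.* (a) By (9), choose $\theta$ with $\mathbb E_te^{\theta(\Xi_t+m/2)}\le1$. By Jensen's inequality, this also holds with $\theta s/t$ in place of $\theta$. So
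$$\exp\Big(\theta s\Big[V_t-V_s+\frac m2\sum_{i=s}^{t-1}\frac1i\Big]\Big),$$
stopped at $\tau$, is a supermartingale. Apply Ville's inequality.

(b) The numbers $x_t:=\mathbb E_s[e^{\theta Z_t};\tau\ge t]$ satisfy $x_{t+1}\le\varrho x_t+C_0e^{\theta b}$, so they are bounded. Apply Markov's inequality. ∎

Fix $\bar w\in\mathcal W$ and put $\bar F:=F(\bar w)$. Let $B$ be the ball of radius $r$ about $\bar w$. Choose $r$ so that the other points of $\mathcal W$ are at distance at least $2r$ from $\bar w$, and so that each $h_k$ with $h_k(\bar w)\ne0$ has no zero in $B$.

For large $t$ and $w_t\in B$, every admitted client has $F_k(\bar w)=\bar F$. Strong convexity then gives
$$\langle\bar g_t,w_t-\bar w\rangle\ge F(w_t)-\bar F-\epsilon_t+\tfrac\mu2\|w_t-\bar w\|^2.\tag{10}$$
Put $X_t:=(t-1)(t-2)\|w_t-\bar w\|^2$. Apply (3) to $\|\cdot-\bar w\|^2$, use (10), and multiply by $t(t-1)$. This yields
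$$\mathbb E_tX_{t+1}\le X_t-\tfrac4\mu(t-1)\big(F(w_t)-\bar F-\epsilon_t\big)+C.\tag{11}$$

### B.2 Excluding a suboptimal limit

Suppose $\bar w\ne w^*$. We show that $\mathbb P(w_t\to\bar w)=0$ if $\overline c$ is small.

**Step 1: the noise can lower the loss.** There is $\kappa>0$, independent of the schedule, such that for large $t$ and $w_t\in B$,
$$\mathbb P_t\big(F(w_{t+1})\le F(w_t)-1/t\big)\ge e^{-\kappa}.\tag{12}$$

To prove this, reveal last the noise $\zeta$ in the final local step of client $k_0$. With probability at least $1/2$, the other noise vectors of the round have total norm at most $C$. The coefficient of $\zeta$ in $\xi_t$ is bounded below, and so is $\|\nabla F\|$ on $B$. By (3), for a large constant $R$, the further event
$$\Big\|\zeta-R\frac{\nabla F(w_t)}{\|\nabla F(w_t)\|}\Big\|<1$$
forces the stated decrease. Its conditional probability is bounded below, by Assumption 3 and compactness of the sphere.

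Take $D$ from Lemma A.3 for this $B$ and $r$. Set
$$c_0:=\frac1{4\kappa(D+4)},\qquad \ell_t:=\frac{c_0\log t}t.$$
Assume $\overline c<c_0$, so that $\epsilon_t\le\ell_t$ for large $t$. For large $T$, define
$$\tau:=\inf\{t\ge T:\ w_t\notin B\ \text{ or }\ F(w_t)\le\bar F-(D+1)\ell_t\}.$$

**Step 2: $\tau$ is finite almost surely.** Let $\mathcal L_t$ be the event that $\tau>t$ and $F(w_t)\le\bar F+3\ell_t$. On $\{\tau>t\}$,
$$F(w_t)-\bar F-2\ell_t\ge\ell_t\big(1-(D+4)\mathbf 1_{\mathcal L_t}\big).$$
For large $t$, the constant in (11) is at most $\frac4\mu(t-1)\ell_t$. Summing (11) up to $\tau$ therefore gives
$$\sum_{t=T}^{T'}(t-1)\ell_t\,\mathbb P(\tau>t)\le C_T+(D+4)\sum_{t=T}^{T'}(t-1)\ell_t\,\mathbb P(\mathcal L_t),\tag{13}$$
where $C_T$ does not depend on $T'$.

Put $J_t:=\lceil2(D+4)c_0\log t\rceil$, which is at most $t$ for large $t$. Starting in round $t$, a run of $J_t$ decreases as in (12) lowers $F$ by at least $(D+4)\ell_t$. On $\mathcal L_t$, this forces $\tau\le t+J_t$, because $\ell_t$ is decreasing. Since (12) applies in each round before $\tau$,
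$$\mathbb P(\mathcal L_t)\le e^{\kappa J_t}\,\mathbb P(t<\tau\le t+J_t)\le e^\kappa\sqrt t\;\mathbb P(t<\tau\le t+J_t).$$
Also $\sum_{t=T}^{T'}\mathbb P(t<\tau\le t+J_t)\le J_{T'}$. Hence the right side of (13) is $O(\sqrt{T'}\log^2T')$. The left side is at least $(T'-T)\mathbb P(\tau=\infty)$. Thus $\mathbb P(\tau=\infty)=0$.

**Step 3: after $\tau$, the model leaves $B$ with high probability.** Suppose $\tau=s$ and $w_s\in B$. Take $\Phi$ from Lemma A.3 with $\varepsilon=\ell_s$, so that $\Phi(w_s)\le\bar F-(D+1)\varepsilon$. Let $\tau'$ be the first $t\ge s$ with $w_t\notin B$ or $\Phi(w_t)\ge\bar F-D\varepsilon$.

For $s\le t<\tau'$, Lemma A.3(a) gives $F(w_{S(w_t)})<\bar F$. So $w_{S(w_t)}\ne\bar w$, and therefore $\|w_t-w_{S(w_t)}\|\ge r$. Thus (4) applies, even if $w_t$ is very close to $\bar w$.

Since $\varepsilon t\ge c_0\log s$, for large $T$ we may apply Lemma B.1(a) to $V_t=\Phi(w_t)$, with $m=\delta/\mu$, $z=\varepsilon$ and $C_0$ independent of $s$. With probability at least $1-s^{-\theta c_0}$,
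$$\Phi(w_t)<\bar F-D\varepsilon-\frac m2\sum_{i=s}^{t-1}\frac1i\qquad\text{for all finite }t\in[s,\tau'].$$
As $\Phi$ is bounded on $B$, this forces $\tau'<\infty$ and $w_{\tau'}\notin B$.

Steps 2 and 3 give $\mathbb P(w_t\in B\text{ for all }t\ge T)\le T^{-\theta c_0}$. These events increase with $T$, so $\mathbb P(w_t\to\bar w)=0$. Take the smallest $c_0$ over the finitely many $\bar w\ne w^*$, or $c_0=1$ if there are none. Theorem 1 then gives $w_t\to w^*$ almost surely.

### B.3 The rate

Apply (11) with $\bar w=w^*$, where $F(w_t)-\bar F\ge0$. Let $\tau$ be the first $t\ge T_0$ with $w_t\notin B$. Then
$$\mathbb E[X_T;\tau=\infty]\le C_{T_0}+C\sum_{t<T}(1+t\epsilon_t).$$
Moreover, $\mathbb P(\tau=\infty)\to1$ as $T_0\to\infty$. Markov's inequality and $F(w)-F^*\le\frac L2\|w-w^*\|^2$ finish the proof. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Let $\bar w=w_S$, and take $B$ as in Section B.1. For large $t$ and $w_t\in B$, we have $A_t\subseteq S$ and
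$$\bar g_t=\nabla F(w_t)+\sum_{k\in S}\pi_{k,t}\nabla h_k(w_t)=\sum_{k\in S}(\pi_{k,t}-\lambda_k)a_k+O(r).$$
Define $Y_t\in\mathbb R^S$ by $Y_{k,t}:=t(h_k(w_t)+\epsilon_t)$. Client $k$ is admitted exactly when $0<Y_{k,t}<2t\epsilon_t$. Using (3), gradualness and $h_k(w_t)=O(r)$, we obtain
$$Y_{k,t+1}-Y_{k,t}=-\frac2\mu\Big\langle a_k,\ \sum_{j\in S}(\pi_{j,t}-\lambda_j)a_j+\xi_t\Big\rangle+O(rU_t^2).\tag{14}$$
This holds for $w_t\in B$ and $t$ large depending on $r$. The implied constant does not depend on $r$. Let
$$\tau:=\inf\{t\ge T:\ w_t\notin B\ \text{ or }\ \max_kY_{k,t}\ge2t\epsilon_t\}.$$

**The gaps have a restoring drift.** For $T\le t<\tau$, client $k\in S$ is admitted exactly when $Y_{k,t}>0$. In that case $\pi_{k,t}\ge p_k/(1+p(S))>\lambda_k$. Otherwise $\pi_{k,t}=0<\lambda_k$. So there is $m_0>0$ with
$$Y_{k,t}(\pi_{k,t}-\lambda_k)\ge m_0|Y_{k,t}|.$$
Let $H$ be the Gram matrix of the $a_k$, and put $Z_t:=(Y_t^\top H^{-1}Y_t)^{1/2}$. By (14),
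$$Y_t^\top H^{-1}\mathbb E_t[Y_{t+1}-Y_t]=-\frac2\mu\sum_kY_{k,t}(\pi_{k,t}-\lambda_k)+O(rZ_t).$$
Using $\sqrt{1+x}\le1+x/2$, we get, for some $m_1>0$ independent of $r$,
$$\mathbb E_t[Z_{t+1}-Z_t]\le-m_1+Cr+C/Z_t,\qquad |Z_{t+1}-Z_t|\le CU_t^2.$$
Fix $r$ small and $b\ge1$ large. By (9), the drift hypotheses of Lemma B.1(b) hold for some $\theta>0$ independent of the schedule.

**The trap can be entered.** Since the $a_k$ are independent, $(h_k)_{k\in S}$ maps each neighborhood of $\bar w$ onto a neighborhood of $0$. For large $T$, the conditions $\|w_T-\bar w\|<r/2$ and $Z_T<1$ therefore define a nonempty open set of models. The last noise vector of client $k_0$ has full support and enters $w_T$ additively, so this set has positive probability. Condition on such a $w_T$.

**The bands are unlikely to be crossed.** Put $a_{\max}:=\max_k\|a_k\|$. Cauchy–Schwarz gives $Y_{k,t}\le a_{\max}Z_t$. By Lemma B.1(b), the probability that the second condition defining $\tau$ triggers it is at most
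$$C\sum_{t\ge T}\exp(-2\theta t\epsilon_t/a_{\max}).\tag{15}$$
This tends to zero as $T\to\infty$ if $\underline c>c_1:=a_{\max}/(2\theta)$.

**The ball is unlikely to be left.** Before $\tau$, we have $h_k(w_t)<\epsilon_t$ for all $k\in S$. Hence $F(w_t)\ge M_S(w_t)-\epsilon_t\ge\bar F-\epsilon_t$. By (10), $\langle\bar g_t,w_t-\bar w\rangle\ge0$ whenever $\|w_t-\bar w\|\ge r/2$ and $t$ is large.

Let $\phi$ be the squared distance to the ball of radius $r/2$ about $\bar w$. By (3), $\mathbb E_t\phi(w_{t+1})\le\phi(w_t)+C/t^2$ before $\tau$. Since $\phi(w_T)=0$, Ville's inequality gives
$$\mathbb P_T(\tau<\infty,\ w_\tau\notin B)\le C/(r^2T).$$

Thus $\tau=\infty$ has positive probability for large $T$. On that event, Theorem 1 gives $w_t\to\bar w$, the only point of $\mathcal W$ in $B$. ∎

### C.2 Proof of Theorem 4

Now $\mathcal W=\{w^*,\bar w\}$ and $Y_t$ is a scalar. Write $\Delta_t:=Y_{t+1}-Y_t$.

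When $f$ is admitted, the main term of (14) is Gaussian with mean $-2(q-\lambda)\|a\|^2/\mu$ and variance $4\nu^2/\mu^2$. Its moment generating function is below one for $0<\theta<1/(2c_*)$, and above one for $\theta>1/(2c_*)$. When $f$ is excluded, the main term is Gaussian with mean $2\lambda\|a\|^2/\mu>0$.

For fixed $\theta$, the effect of the remainder on $\mathbb E_te^{\theta\Delta_t}$ tends to zero uniformly as $r\to0$. This follows from Cauchy–Schwarz and $\mathbb E_te^{b'U_t^2}\le C$.

**The case $\underline c>c_*$.** Choose $0<\theta<1/(2c_*)$ with $2\theta\underline c>1$, and then choose $r$ small. Repeat Section C.1, applying Lemma B.1(b) to $Y_t$ itself with $b=\|a\|$. The bound (15) becomes $C\sum_{t\ge T}e^{-2\theta t\epsilon_t}$, which tends to zero. The other steps are unchanged.

**The case $\overline c<c_*$.** Choose $\overline c<c<c'<c_*$. Choose $\theta>1/(2c_*)$ and a positive integer $j$ with $2c'\theta+1/j<1$. For small $r$, there is $\chi>0$ such that, for large $t$ and $w_t\in B$:

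- $\mathbb E_te^{j\theta\Delta_t}\le C$ and $|\mathbb E_t\Delta_t|\le C$;
- if $f$ is admitted, then $Y_t>0$ and $\mathbb E_te^{\theta\Delta_t}\ge1+\chi$;
- if $f$ is excluded, then $\mathbb E_t\Delta_t\ge\chi$, and so $\mathbb E_te^{\theta\Delta_t}\ge1$.

Put $\psi(y):=e^{\theta y}+by$, with $b\in(0,\theta]$ small. In both cases,
$$\mathbb E_t[\psi(Y_{t+1})-\psi(Y_t)]\ge\chi'>0.$$
Also $\psi(y)\le2e^{\theta y}$.

Let $\tau$ be the first $t\ge T$ with $w_t\notin B$ or $Y_t\ge2c'\log t$. On $\{\tau>T\}$, optional stopping gives, for $T'>T$,
$$\chi'(T'-T)\,\mathbb P_T(\tau=\infty)+\psi(Y_T)\le2(T')^{2c'\theta}\,\mathbb E_T\max_{T\le t<\tau\wedge T'}e^{\theta\Delta_t}\le C(T')^{2c'\theta+1/j}.$$
The last step bounds the maximum by the $\ell^j$ norm and uses Jensen's inequality. The right side is $o(T')$, so $\tau<\infty$ almost surely.

Suppose $\tau=s$ and $w_s\in B$. Then $h_f(w_s)\ge(2c'-c)\log s/s$. As long as $w_t\in B$ and $h_f(w_t)\ge c\log s/s$, the free client is excluded. During this time, (3) shows that $t(h_f(w_{t+1})-h_f(w_t))$ is $O(U_t^2)$ and has conditional mean at least $\lambda\|a\|^2/\mu$.

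Apply Lemma B.1(a) with $V_t=-h_f(w_t)$ and $z=2(c'-c)\log s/s$. Since $h_f$ is bounded on $B$, the model leaves $B$ with probability at least $1-s^{-\theta'}$, for a fixed $\theta'>0$. As in Section B.2, $\mathbb P(w_t\to\bar w)=0$. Theorem 1 gives $w_t\to w^*$. ∎

### C.3 The failure probability in Section 4

Take $B$ to be a large ball. By the proof of Lemma A.2, the probability of ever leaving it is as small as we wish, uniformly in the starting round $T$.

Here $h_f$ is affine, so $|\Delta_t|\le CU_t$ on $B$. Also $\langle a,\nabla F(w)\rangle=h_f(w)-\lambda\|a\|^2$. In admitted rounds, (14) therefore holds throughout $B$ with remainder $o(1)U_t$.

For large $T$, we have $Y_T<0$. Apply Lemma B.1(b) as in the first case of Section C.2. The probability that $h_f(w_t)$ reaches $\epsilon_t$ before the model leaves $B$ tends to zero. If neither event ever happens, the limit is not $w^*$, since $h_f(w^*)>0$. By Theorem 1, it is $x_f/2$. ∎

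## Appendix D: Proof of Proposition 5

Write $\tilde w_k:=w_t+\sqrt{\epsilon_t}\,z_{k,t}$ and $I_k:=\mathbf 1\{k\in A_t\}$. Lemma A.1 still holds if we add $\sum_k\|z_{k,t}\|$ to $U_t$ and take
$$\bar g_t=\nabla F(w_t)+\sum_{k\notin\mathcal P}\pi_{k,t}\big(\nabla F(\tilde w_k)-\nabla F(w_t)\big)+\sum_{k\notin\mathcal P}\pi_{k,t}\nabla h_k(\tilde w_k).$$
We still have $\mathbb E_t\xi_t=0$. By smoothness, the first sum has expected norm at most $C\sqrt{\epsilon_t}$.

For the second sum, note that
$$\pi_{k,t}=I_k\cdot\frac{p_k}{1+p_k+p(A_t\setminus\{k\})}.$$
Given the history, the fraction is independent of $z_{k,t}$. Let $\hat h_k$ be $h_k$ clipped to $[-\epsilon_t,\epsilon_t]$. It is locally Lipschitz, with gradient $\mathbf 1\{|h_k|<\epsilon_t\}\nabla h_k$ almost everywhere. Gaussian integration by parts gives
$$\big\|\mathbb E_t[I_k\nabla h_k(\tilde w_k)]\big\|=\epsilon_t^{-1/2}\big\|\mathbb E_t[\hat h_k(\tilde w_k)z_{k,t}]\big\|\le\sqrt{\epsilon_t}.$$
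Hence $\|\mathbb E_t\bar g_t-\nabla F(w_t)\|\le C\sqrt{\epsilon_t}$.

Put $x_t:=\mathbb E\|w_t-w^*\|^2$. By (3), strong convexity and Young's inequality,
$$x_{t+1}\le\Big(1-\frac3t+\frac C{t^2}\Big)x_t+\frac{C\epsilon_t}t+\frac C{t^2}.$$
For large $t$, this gives $t(t-1)x_{t+1}\le(t-1)(t-2)x_t+C(1+t\epsilon_t)$. Summing and using the smoothness of $F$ proves the claim. ∎
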